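# Distributed Stochastic Dual Subgradient with Random Tie-Breaking: Convergence to a Deterministic Optimal Policy

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study networks of agents that learn, from independent samples, local policies minimizing an expected cost under coupling constraints in expectation. The distributed stochastic dual subgradient method is known to find an optimal multiplier, but its policies can stay far from optimal when the Lagrangian has several minimizers. We modify the method by adding a vanishing random linear term to each local cost and damping the dual update, with no extra communication. We assume compact action sets, costs and bounded constraint functions that are continuous in the action, an atomless distribution and a solvable dual problem. We prove that the last-iterate policies then converge almost surely in $L^1$ to a deterministic optimal policy, and the multipliers to the dual solution of least norm. Neither convexity nor uniqueness of minimizers is required. We also show that no learning rule has this guarantee if dual solvability is dropped, and that none has a uniform rate for the policy error.**

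***Index Terms*— Optimization algorithms, Distributed control, Stochastic approximation, Primal recovery**

## I. Introduction

We consider agents that share resources in a random environment. Each agent needs a *policy*, which maps the observed state to an action, and the policies must jointly minimize an expected cost while meeting the resource constraints on average. Dual methods coordinate the agents through prices. However, even optimal prices may leave an agent indifferent between actions with different resource usage. This paper shows how the network can learn the policies themselves in the presence of such ties.

**Literature.** The closest work is by Camisa, Notarnicola and Notarstefano [1], who give a distributed version of the ergodic method of [2]. Their main theorem establishes almost sure convergence of the dual iterates under Slater's condition. On the primal side, they prove feasibility of time averages and propose to obtain the policy by minimizing the Lagrangian at the limiting multiplier. This is valid when the minimizer is unique, but it can fail otherwise (Section II-B).

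The usual remedies are averaging and randomization. For convex problems, averaged primal iterates have error $O(1/\sqrt t)$, see [3], [4], and [4] also treats nonconvex problems up to a Shapley–Folkman gap. Guarantees for time averages and for randomized policies are given in [5], [6], and hashing can approximate finitely many statistics of a randomized policy by a deterministic one [7]. These results do not give convergence of the policies in the nonconvex case.

For a single Lagrangian minimizer, [8] bounds infeasibility under strong convexity assumptions. The recent work [9] treats nonconvex centralized learning over kernel classes. It assumes a recovery condition on the empirical minimizers and obtains feasibility up to a residual, which vanishes, for instance, when the dual function is differentiable. In constrained Markov decision processes, primal and dual regularization yields last-iterate guarantees for *stochastic* policies [10], [11].

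**Contributions.** We propose a variant of the algorithm of [1] that uses the same messages and one local minimization per iteration. Our results are the following.

1. We assume continuous data, compact action sets, bounded constraint functions, an atomless distribution and a solvable dual problem, all of which hold in the setting of [1]. The last-iterate policies then converge almost surely, in $L^1$, to a deterministic optimal policy. To our knowledge, no earlier method, distributed or centralized, has this guarantee for nonconvex problems with ties.
2. Both conclusions of [1, Thm. 4.2] hold for the new algorithm, without Slater's condition and for more step-sizes. The limiting multiplier is identified. With step-size $K/\sqrt{t+1}$, the last-iterate dual error and the ergodic constraint violation are $O(\ln^4t/\sqrt t)$ almost surely.
3. No learning rule achieves the first result if dual solvability is dropped. Even under Slater's condition, no rule has a distribution-free rate for the policy error.

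The main new tool is a selection principle: with $p$ coupling constraints, a random polynomial of degree $p$, drawn privately by each agent, singles out one deterministic policy among all the randomized optimal ones. Its proof combines generic uniqueness, in the spirit of [12], with a dimension count related to Lindenstrauss' proof of Lyapunov's theorem [13]. We also borrow Tikhonov selection [14], [15], the stability of minimizers under random linear perturbations [16], and the use of past iterates as comparison points in last-iterate analysis [17], [18]. The rate exponent $1/2$ is classical; what we show is that policy convergence is compatible with it.

**Organization.** Section II states the problem and illustrates the effect of ties. Section III gives the algorithm and Section IV its analysis. Section V contains the impossibility results.

## II. Stochastic Constraint-Coupled Optimization

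We first recall the framework of [1] and then show why dual convergence is not enough.

### A. Problem Set-up

Let $\mathrm w$ be a random vector with unknown law $P$ on a Borel set $\mathcal W\subseteq\mathbb R^d$. Agent $i\in\{1,\dots,N\}$ knows a set $X_i\subset\mathbb R^{n_i}$, a cost $f_i:X_i\times\mathcal W\to\mathbb R$ and a function $g_i:X_i\times\mathcal W\to\mathbb R^p$. Write $x=(x_1,\dots,x_N)$, $X=\prod_iX_i\subset\mathbb R^n$, $f(x;w)=\sum_if_i(x_i;w)$ and $g(x;w)=\sum_ig_i(x_i;w)$. The problem is

$$
\begin{aligned}
\min_{\chi:\mathcal W\to X}\quad & F(\chi)\triangleq\mathbb E[f(\chi(\mathrm w);\mathrm w)]\\
\text{subj. to}\quad & G(\chi)\triangleq\mathbb E[g(\chi(\mathrm w);\mathrm w)]\le0,
\end{aligned}\tag{1}
$$

where $\chi=(\chi_1,\dots,\chi_N)$ ranges over measurable policies. We suppose that some feasible policy has finite cost, and denote the optimal value by $f^\star$. Communication takes place over a connected undirected graph, and $\mathcal N_i$ consists of $i$ and its neighbors.

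### B. Motivating Example: Ties at the Optimal Price

Take $N=p=1$, $X=[0,1]$, $f=-x$, $g=x-\frac12$, and $\mathrm w$ uniform on $[0,1]$. This problem meets the assumptions of [1]. The optimal policies are those with mean $\frac12$, and the optimal multiplier is $1$.

The method of [1] chooses $x^t$ to minimize $(\mu^t-1)x$ and sets $\mu^{t+1}=[\mu^t+\alpha_t(x^t-\frac12)]_+$. Let $\alpha_t\le1$. As long as $\mu^t\ne1$, the update is $\mu^{t+1}=\mu^t\pm\alpha_t/2$. Hence, for all but countably many $\mu^0$, no iterate equals $1$, and every Lagrangian-minimizing policy is identically $0$ or identically $1$.

Such a policy either loses $\frac12$ in cost or violates the constraint by $\frac12$. Its $L^1$ distance from every optimal policy is $\frac12$, although $\mu^t\to1$. The same happens for $X=\{0,1\}$, where averages of the iterates are not even admissible actions.

## III. Dual Subgradient with Random Tie-Breaking

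We introduce the dual problem and then describe the algorithm.

### A. Lagrange Duality Approach

*Assumption 3.1:* Each $X_i$ is nonempty and compact. The functions $f_i,g_i$ are continuous in $x_i$ and Borel in $w$, each $g_i$ is bounded, and $m_i(w)\triangleq\min_{x_i\in X_i}f_i(x_i;w)$ is integrable. □

The integrability of $m_i$ only expresses that the local dual functions are finite, which is implicit in [1]. These functions are

$$
q_i(\mu)=\mathbb E\Big[\min_{x_i\in X_i}f_i(x_i;\mathrm w)+\mu^\top g_i(x_i;\mathrm w)\Big].
$$

They are concave and Lipschitz. The dual problem is

$$
\max_{\mu\ge0}\ q(\mu)\triangleq\sum_{i=1}^Nq_i(\mu),\tag{2}
$$

and its value satisfies $q^\star\le f^\star$. Throughout, minimizers are chosen measurably, as the measurable maximum theorem allows, and otherwise arbitrarily.

### B. Distributed Algorithm Description

Before starting, agent $i$ draws independent standard Gaussian vectors $b_i\in\mathbb R^d$ and $\zeta_{i,0},\dots,\zeta_{i,p}\in\mathbb R^{n_i}$. We call these the *initial draws*. They define the bounded function

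$$
\xi_i(w)=\sum_{k=0}^{p}s_i(w)^k\,\zeta_{i,k},\qquad s_i(w)=\tanh(b_i^\top w).\tag{3}
$$

Given step-sizes $\alpha_t>0$, set

$$
\tau_t=\mathrm e^4+\sum_{r<t}\alpha_r,\qquad L_t=\ln\tau_t,\qquad
\varepsilon_t=\kappa\frac{L_t^4}{\tau_t},\qquad \delta_t=\frac{\varepsilon_t}{L_t},\tag{4}
$$

where $\kappa>0$ is any constant with $\alpha_0\varepsilon_0\le1$. The sequence $\varepsilon_t$ is nonincreasing. The perturbed local Lagrangian is

$$
\ell_i^t(x_i;\mu,w)=f_i(x_i;w)+\mu^\top g_i(x_i;w)+\varepsilon_t\,\xi_i(w)^\top x_i.\tag{5}
$$

The samples $w^t$ have law $P$. All samples and all draws made by the agents are mutually independent.

---

**Algorithm 1** Dual Subgradient with Random Tie-Breaking (agent $i$)

**Initialization:** choose $\mu_i^0\ge0$ and draw $\xi_i$ as in (3)

**For** $t=0,1,2,\dots$

Observe $w^t$, draw $u_i^t$ uniformly in $[-1,1]^{n_i}$, gather $\mu_j^t$ from the neighbors, and compute

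$$v_i^t=\sum_{j\in\mathcal N_i}a_{ij}\mu_j^t\tag{6a}$$

$$x_i^t\in\operatorname*{argmin}_{x_i\in X_i}\big\{\ell_i^t(x_i;v_i^t,w^t)+\delta_t\,{u_i^t}^{\top}x_i\big\}\tag{6b}$$

$$\mu_i^{t+1}=\big[v_i^t+\alpha_t\big(g_i(x_i^t;w^t)-\varepsilon_tv_i^t\big)\big]_+\tag{6c}$$

---

The policy held by agent $i$ at time $t$ is

$$
\chi_i^t(w)\in\operatorname*{argmin}_{x_i\in X_i}\ \ell_i^t(x_i;v_i^t,w).\tag{7}
$$

It involves no past iterates and no fresh randomness. The added terms are linear in $x_i$, so convex local problems remain convex.

Each modification has its own role. The function $\xi_i$ selects the limiting policy, the damping in (6c) selects the limiting multiplier, and the smaller term $\delta_tu_i^t$ makes the minimizers insensitive to the remaining dual error.

## IV. Algorithm Analysis

We first identify the limiting policy. We then prove convergence of the last iterates and conclude with the time averages.

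In all proofs of this section we replace $f_i$ by $f_i-m_i$. This leaves the algorithm unchanged and shifts $F$ and $q$ by the same constant. Thus $f_i\ge0$ and $\min_{x_i}f_i(x_i;w)=0$. In particular, $f_i$ is bounded at minimizers of the Lagrangians, perturbed or not, as long as the multipliers stay bounded.

### A. Strong Duality and Policy Selection

*Assumption 4.1:* The law $P$ has no atoms. □

*Assumption 4.2:* Problem (2) has an optimal solution. □

A continuous distribution function, as assumed in [1], implies Assumption 4.1. Slater's condition implies Assumption 4.2, because a strictly feasible $\bar\chi$ gives $q(\mu)\le F(\bar\chi)+\mu^\top G(\bar\chi)$, which tends to $-\infty$ on the orthant. Let $\mu^\star$ be the solution of (2) of least Euclidean norm.

Let $\mathcal Y$ be the set of *randomized policies*, that is, probability measures on $\mathcal W\times X$ with first marginal $P$. A deterministic policy $\chi$ is identified with the law of $(\mathrm w,\chi(\mathrm w))$. Give $\mathcal Y$ the weakest topology that makes $\nu\mapsto\int h\,d\nu$ continuous for all bounded $h$ that are Borel in $w$ and continuous in $x$. We use the standard fact that $\mathcal Y$ is compact and metrizable [19]. Define

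$$
F(\nu)=\int f\,d\nu,\qquad G(\nu)=\int g\,d\nu,\qquad H(\nu)=\int\sum_i\xi_i(w)^\top x_i\,d\nu .
$$

Then $G$ and $H$ are continuous, and $F(\nu)=\sup_k\int\min\{f,k\}\,d\nu$ is lower semicontinuous. Hence

$$\mathcal Y^\star=\{\nu\in\mathcal Y:\ F(\nu)\le q^\star,\ G(\nu)\le0\}$$

is compact and convex.

*Proposition 4.1 (Selection):* Let Assumptions 3.1, 4.1 and 4.2 hold. For almost every outcome of the initial draws, $H$ has exactly one minimizer over $\mathcal Y^\star$, and it is a deterministic policy $\chi^\star$. In particular, $\chi^\star$ solves (1) and $f^\star=q^\star$. □

*Proof:* First, we show that $\mathcal Y^\star\neq\emptyset$. By compactness of $\mathcal Y$, the convex set

$$\mathcal K=\{(a,y)\in\mathbb R^{1+p}:\ F(\nu)\le a,\ G(\nu)\le y\text{ for some }\nu\in\mathcal Y\}$$

is closed, and $a^\circ=\min\{a:(a,0)\in\mathcal K\}$ is attained. For $c<a^\circ$, strict separation gives $(\theta_0,\theta)\ge0$ with $\theta_0a+\theta^\top y>\theta_0c$ on $\mathcal K$. The point $(a^\circ,0)$ shows that $\theta_0>0$. Applying the inequality to a policy that minimizes the Lagrangian at $\theta/\theta_0$ gives $q(\theta/\theta_0)>c$. Therefore $a^\circ\le q^\star$, as required.

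Let $Z$ be the set of pairs $(w,x)$ such that $x$ minimizes $f(\cdot;w)+{\mu^\star}^\top g(\cdot;w)$. Every $\nu\in\mathcal Y$ satisfies

$$
F(\nu)+{\mu^\star}^\top G(\nu)\ge q^\star,\tag{8}
$$

with equality exactly when $\nu(Z)=1$. Thus all elements of $\mathcal Y^\star$ are concentrated on $Z$.

Second, we discard two null sets of draws. Two independent copies $\mathrm w,\mathrm w'$ differ almost surely, so $b_i^\top(\mathrm w-\mathrm w')\ne0$ almost surely. By Fubini's theorem, $s_i(\mathrm w)$ is atomless for almost every $b_i$. Fix such $b_1,\dots,b_N$.

Collect the moments $\int s_i(w)^kx_i\,d\nu$, for $1\le i\le N$ and $0\le k\le p$, in a vector $M(\nu)$, so that $H(\nu)=\zeta^\top M(\nu)$. The support function of the compact convex set $M(\mathcal Y^\star)$ is differentiable almost everywhere. Hence, for almost every $\zeta$, all minimizers of $H$ over $\mathcal Y^\star$ have the same vector $M$. Fix such a $\zeta$.

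Third, let $\nu$ be a minimizer and suppose that it is not deterministic. Then, under $\nu$, some coordinate $z$ of some block $x_i$ has conditional variance $\operatorname{var}(z|w)>0$ on a set of positive probability. Let $\bar z(w)$ be its conditional mean. For a real polynomial $\pi$ of degree at most $p$, put

$$h_\pi(w,x)=\pi(s_i(w))\,(z-\bar z(w)).$$

The linear map $\pi\mapsto\int g\,h_\pi\,d\nu$ goes from a space of dimension $p+1$ to $\mathbb R^p$. Choose a nonzero $\pi$ in its kernel, scaled so that $|h_\pi|\le1$.

Since $h_\pi$ has zero conditional mean given $w$, the measures $\nu_\pm=(1\pm h_\pi)\nu$ belong to $\mathcal Y$. They satisfy $G(\nu_\pm)=G(\nu)$. They are concentrated on $Z$, so equality in (8) gives $F(\nu_\pm)=F(\nu)$. Thus $\nu_\pm\in\mathcal Y^\star$. Their average is $\nu$, so both minimize $H$, and $M(\nu_+)=M(\nu)$. It follows that

$$
0=\int\pi(s_i(w))\,z\,h_\pi\,d\nu=\int\pi(s_i(w))^2\operatorname{var}(z|w)\,dP(w).
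$$

The last integral is positive, because $\pi$ has finitely many roots and $s_i(\mathrm w)$ is atomless. This contradiction shows that every minimizer is deterministic.

The average of two distinct deterministic minimizers would be a minimizer that is not deterministic, so the minimizer $\chi^\star$ is unique. Finally, $f^\star\le F(\chi^\star)\le q^\star\le f^\star$. ∎

In the example of Section II-B, the function $\xi_1$ is strictly monotone, and $\chi^\star$ is the indicator of $[0,\frac12]$ or of $[\frac12,1]$.

### B. Primal and Dual Convergence

*Assumption 4.3:* The matrix $(a_{ij})$ is doubly stochastic, with $a_{ij}>0$ for $j\in\mathcal N_i$ and $a_{ij}=0$ otherwise. □

*Assumption 4.4:* The step-sizes are positive and nonincreasing, $\sum_t\alpha_t=\infty$, and $\alpha_t\le K/\sqrt{t+1}$ for some $K$. □

Every step-size allowed in [1] qualifies, since $(t+1)\alpha_t^2\le\sum_r\alpha_r^2$. So do $K/\sqrt{t+1}$ and $K/(t+1)$, which violate [1, Assumption 4.4].

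*Theorem 4.2 (Primal and dual convergence):* Let Assumptions 3.1 and 4.1–4.4 hold. For almost every outcome of the initial draws, let $\chi^\star$ be the deterministic optimal policy of Proposition 4.1. Then Algorithm 1 satisfies, almost surely and for all $i$,

$$\lim_{t\to\infty}\int\|\chi_i^t(w)-\chi_i^\star(w)\|\,dP(w)=0,\tag{9a}$$

$$\lim_{t\to\infty}F(\chi^t)=f^\star,\qquad\lim_{t\to\infty}G(\chi^t)=G(\chi^\star)\le0,\tag{9b}$$

$$\lim_{t\to\infty}\mu_i^t=\mu^\star,\qquad\Big|\sum_{j=1}^Nq_j(\mu_j^t)-q^\star\Big|=O\Big(\frac{\ln^4\tau_t}{\tau_t}\Big).\tag{9c}$$

This holds for every choice of minimizers in (6b) and (7). □

The proof uses three lemmas. The first concerns random linear perturbations. The second shows that the solutions of a regularized problem converge to $(\chi^\star,\mu^\star)$. The third shows that the algorithm tracks these solutions with dual error $o(\delta_t)$.

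From now on the initial draws are fixed. The letter $C$ denotes constants that may change from line to line. They may depend on the problem, the network, the parameters and the initialization, but not on time or on the samples. The vector $\mathrm u$ is uniform on $[-1,1]^n$ and independent of $\mathrm w$.

*Lemma 4.3:* Let $\psi:X\to\mathbb R$ be continuous, $\delta>0$ and $R=\max_{x\in X}\|x\|_\infty$. Let $x(u)$ minimize $\psi(x)+\delta u^\top x$ over $X$.

(i) The minimizer is unique for almost every $u$. If a measurable $y(u)\in X$ has objective value $\omega(u)$ above the minimum, then for every $h>0$

$$\mathbb E\|y(\mathrm u)-x(\mathrm u)\|_1\le n\Big(\frac{hR}{\delta}+\frac{\mathbb E[\omega(\mathrm u)]}{h}\Big).$$

(ii) Every minimizer $x^\circ$ of $\psi$ and every $c\in\mathbb R^n$ satisfy $\|x^\circ-c\|_\infty\le4\,\mathbb E\|x(\mathrm u)-c\|_1$.

*Proof:* (i) Let $\phi(z)=\min_{x\in X}\{\psi(x)+z^\top x\}$. Fix a scalar coordinate $j$, with unit vector $\mathbf e_j$, and put $B(z)=(\phi(z)-\phi(z-h\mathbf e_j))/h$. Then $|B|\le R$. At $z=\delta u$ we have $\phi(z\pm h\mathbf e_j)\le\phi(z)+\omega\pm hy_j$, that is,

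$$B(z+h\mathbf e_j)-\omega/h\le y_j\le B(z)+\omega/h .$$

Every exact minimizer satisfies these bounds with $\omega=0$. Hence

$$|y_j-x_j|\le B(z)-B(z+h\mathbf e_j)+\omega/h.$$

The integral of $B(z)-B(z+h\mathbf e_j)$ over $z_j\in[-\delta,\delta]$ is the difference of two integrals of $B$ over intervals of length $h$. Its mean is therefore at most $hR/\delta$, and summing over $j$ gives the estimate. The same quantity bounds the width of the set of minimizers in coordinate $j$, so letting $h\to0$ gives uniqueness.

(ii) Adding the optimality inequalities of $x(u)$ and $x^\circ$ gives $u^\top x(u)\le u^\top x^\circ$. Thus $[u^\top(c-x^\circ)]_+\le\|x(u)-c\|_1$. By symmetry and Jensen's inequality, every vector $a$ satisfies $\mathbb E[\mathrm u^\top a]_+=\frac12\mathbb E|\mathrm u^\top a|\ge\frac14\|a\|_\infty$. Take $a=c-x^\circ$. ∎

Define the smoothed and regularized dual functions

$$
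D_{i,t}(\mu)=\mathbb E\Big[\min_{x_i\in X_i}\ell_i^t(x_i;\mu,\mathrm w)+\delta_t\mathrm u_i^\top x_i\Big],
$$

$$
D_t=\sum_iD_{i,t},\qquad Q_t(\mu)=D_t(\mu)-\frac{N\varepsilon_t}{2}\|\mu\|^2 .
$$

Each $D_{i,t}$ is concave and $C$-Lipschitz, and

$$
|D_t-q|\le C\varepsilon_t,\qquad|D_t-D_r|\le C\big(|\varepsilon_t-\varepsilon_r|+|\delta_t-\delta_r|\big).\tag{10}
$$

By Lemma 4.3(i), for each $\mu$ the inner minimizer is almost surely unique. Danskin's theorem and dominated convergence then show that $D_{i,t}$ is differentiable, and that its gradient is the mean of $g_i$ at that minimizer.

Let $\lambda_t$ maximize $Q_t$ over $\mu\ge0$. Let $y^t(w,u)\in X$ collect the inner minimizers at $\lambda_t$, and let $\nu_t\in\mathcal Y$ be the law of $(\mathrm w,y^t(\mathrm w,\mathrm u))$. The optimality conditions are

$$
G(\nu_t)\le N\varepsilon_t\lambda_t,\qquad\lambda_t^\top G(\nu_t)=N\varepsilon_t\|\lambda_t\|^2.\tag{11}
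$$

*Lemma 4.4:* Under the assumptions of Theorem 4.2, $\lambda_t\to\mu^\star$ and $\mathbb E\|y^t(\mathrm w,\mathrm u)-\chi^\star(\mathrm w)\|\to0$.

*Proof:* Compare the minimizer $y^t(w,u)$ with $\chi^\star(w)$ and take expectations. By (11) and $G(\chi^\star)\le0$,

$$
F(\nu_t)+N\varepsilon_t\|\lambda_t\|^2+\varepsilon_tH(\nu_t)\le f^\star+\varepsilon_tH(\chi^\star)+C\delta_t.\tag{12}
$$

By (8) and (11), we also have $F(\nu_t)\ge f^\star-N\varepsilon_t\lambda_t^\top\mu^\star$. Substituting and dividing by $\varepsilon_t$ yields

$$
N\|\lambda_t-\mu^\star\|^2+N{\mu^\star}^\top(\lambda_t-\mu^\star)+\big(H(\nu_t)-H(\chi^\star)\big)\le C/L_t.\tag{13}
$$

Since $H$ is bounded, so is $\lambda_t$. Let $(\lambda,\nu)$ be a cluster point of $(\lambda_t,\nu_t)$. Relations (11) and (12) give $\nu\in\mathcal Y^\star$. The inequality $Q_t(\lambda_t)\ge Q_t(\mu^\star)$ and (10) show that $\lambda$ solves (2).

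In the limit, all three terms on the left of (13) are nonnegative: the second because $\mu^\star$ is the projection of $0$ onto the dual solution set, and the third by the definition of $\chi^\star$. Hence all three vanish. This gives $\lambda=\mu^\star$ and, by Proposition 4.1, $\nu=\chi^\star$. By compactness the whole sequence converges. Testing against the integrand $\|x-\chi^\star(w)\|$ completes the proof. ∎

Let $\bar\mu^t=\frac1N\sum_i\mu_i^t$.

*Lemma 4.5:* Under the assumptions of Theorem 4.2, for all $i$ and $t$,

$$
\|\mu_i^t-\bar\mu^t\|+\|v_i^t-\bar\mu^t\|\le C/\tau_t .\tag{14}
$$

Moreover, almost surely, for all sufficiently large $t$,

$$
\|\bar\mu^t\|\le C,\qquad Q_t(\lambda_t)-Q_t(\bar\mu^t)\le CL_t^2/\tau_t.\tag{15}
$$

*Proof:* Assumption 4.4 gives $\tau_t\le C\sqrt{t+1}$. Since $x\mapsto(\ln x)/x$ decreases for $x\ge\mathrm e$, it follows that, for $t\ge1$,

$$
\alpha_t\le\alpha_{t-1}\le C/\tau_t,\qquad\alpha_t\ln t\le CL_t/\tau_t.\tag{16}
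$$

*Step 1: consensus.* From (6c),

$$\max_i\|\mu_i^{t+1}\|\le(1-\alpha_t\varepsilon_t)\max_i\|\mu_i^t\|+C\alpha_t.$$

As $\varepsilon_t$ is nonincreasing, induction gives $\varepsilon_t\max_i\|\mu_i^t\|\le C$. The update directions in (6c) are therefore bounded, so $\|\mu_i^{t+1}-v_i^t\|\le C\alpha_t$ and $\|\bar\mu^{t+1}-\bar\mu^t\|\le C\alpha_t$.

By Assumption 4.3 and connectivity, (6a) contracts the Euclidean norm of the stacked disagreement by a factor $\sigma<1$. That norm is thus at most

$$C\sigma^t+C\sum_{r<t}\sigma^{t-1-r}\alpha_r\le C/\sqrt{t+1},$$

which proves (14).

*Step 2: a one-step inequality.* For $y\ge0$, put $V_t(y)=\sum_i\|\mu_i^t-y\|^2$. By (14),

$$0\le V_t(y)-N\|\bar\mu^t-y\|^2\le C/\tau_t^2.$$

Let $\mathcal F_t$ be the history before $(w^t,u^t)$ is drawn. Set $g^t=g(x^t;w^t)$ and $\eta^t=g^t-\mathbb E[g^t|\mathcal F_t]$, so that $\|\eta^t\|\le C$. Nonexpansiveness of the projection, double stochasticity and (14) give

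$$
V_{t+1}(y)\le V_t(y)+2\alpha_t(g^t-N\varepsilon_t\bar\mu^t)^\top(\bar\mu^t-y)+C\alpha_t/\tau_t .
$$

We have $\mathbb E[g^t|\mathcal F_t]=\sum_i\nabla D_{i,t}(v_i^t)$. By concavity and (14),

$$\nabla D_{i,t}(v_i^t)^\top(\bar\mu^t-y)\le D_{i,t}(\bar\mu^t)-D_{i,t}(y)+C/\tau_t.$$

Using also the convexity of $\|\cdot\|^2$, we obtain, for all $y\ge0$,

$$
V_{t+1}(y)\le V_t(y)+2\alpha_t\big[Q_t(\bar\mu^t)-Q_t(y)+{\eta^t}^\top(\bar\mu^t-y)+C/\tau_t\big].\tag{17}
$$

*Step 3: the noise.* Fix $s\ge2$, $\rho>0$ and $y\in\{\mu^\star,\lambda_s,\bar\mu^s\}$. Since $y$ is $\mathcal F_s$-measurable,

$$\mathcal M_k=\sum_{r=s}^{k-1}2\alpha_r{\eta^r}^\top(\bar\mu^r-y),\qquad k\ge s,$$

is a martingale. By Hoeffding's lemma, $\exp\big(\beta\mathcal M_k-C\beta^2\sum_{r=s}^{k-1}\alpha_r^2V_r(y)\big)$ is a supermartingale for every $\beta>0$. Take $\beta=3(\ln s)/\rho$. The maximal inequality for nonnegative supermartingales and (16) show that, with probability at least $1-s^{-3}$,

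$$
\mathcal M_k\le\rho+\frac C\rho\sum_{r=s}^{k-1}\alpha_r\frac{L_r}{\tau_r}V_r(y)\qquad\text{for all }k\ge s.\tag{18}
$$

Apply this to the three choices of $y$ and to $\rho=2^j$ for all integers $|j|\le s$. The failure probabilities $3(2s+1)s^{-3}$ are summable. By the Borel–Cantelli lemma, and after doubling $C$, almost surely (18) holds for all large $s$, all three $y$ and all real $\rho\in[2^{-s},2^s]$. The rest of the proof is pathwise on this event.

*Step 4: boundedness.* Write $V_r=V_r(\mu^\star)$. By (10) and $q(\bar\mu^r)\le q^\star$,

$$Q_r(\bar\mu^r)-Q_r(\mu^\star)\le\varepsilon_r(C-V_r/4).$$

Sum (17) and use (18) with $\rho=1$. Since $L_r/\tau_r=o(\varepsilon_r)$, there is a constant $C_0$ such that, for all large $s$ and all $k\ge s$,

$$
V_k\le V_s+1+\frac14\sum_{r=s}^{k-1}\alpha_r\varepsilon_r(C_0-V_r).
$$

We have $\sum_r\alpha_r\varepsilon_r=\infty$, because $\alpha_r/\tau_r\ge L_{r+1}-L_r$. Hence $V_r\le C_0+1$ infinitely often. For large $k$, let $s-1$ be the last such index before $k$. Step 1 gives $V_s\le C$, and the displayed sum is nonpositive. Thus $V_k\le C$, which is the first claim in (15).

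*Step 5: the last iterate.* Fix a large $t$, write $\tau=\tau_t$ and $L=L_t$, and put $\Gamma(\mu)=Q_t(\lambda_t)-Q_t(\mu)$. This function is nonnegative on the orthant. For $0<S\le S_0\triangleq\tau/L^2$, define

$$
I(S)=\{r\le t:\tau_r\ge\tau-S\},\qquad\gamma(S)=\min_{r\in I(S)}\Gamma(\bar\mu^r),
$$

$$
E(S)=\frac L\tau+\frac{L^4S}{\tau^2}.
$$

Indices in these windows have $\tau_r\ge\tau/2$, so Steps 3 and 4 apply to them. Differentiating (4) with respect to $\tau_t$ and using (10), we find that, on a fixed ball containing all points considered below,

$$
|Q_r-Q_t|\le CL^4S/\tau^2\qquad\text{for }r\in I(S).\tag{19}
$$

By (16), there is a constant $c_0$ with $\alpha_{r-1}\le c_0/\tau$ for $r\in I(S_0)$. Consequently,

$$
\sum_{r\in I(S/2),\ r<t}\alpha_r\ge S/4\qquad\text{if }4c_0/\tau\le S\le S_0.\tag{20}
$$

For $S$ in this range, consider either of the following choices.

- (A) The index $s$ is the first one in $I(S)$, $y=\lambda_s$ and $c=0$.
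- (B) The index $s\in I(S)$ attains $\gamma(S)$, $y=\bar\mu^s$ and $c=\gamma(S)$.

In both cases $\Gamma(\bar\mu^r)\ge c$ for $s\le r\le t$. In case (A), (19) gives $\Gamma(\lambda_s)\le CE(S)$. Hence, by (19), in both cases

$$Q_r(\bar\mu^r)-Q_r(y)\le-(\Gamma(\bar\mu^r)-c)+CE(S).$$

Let $\hat V=\max_{s\le r\le t}V_r(y)$. Since $\sum_{r=s}^{t-1}\alpha_r\le S$, we can take $\rho$ to be a constant multiple of $SL/\tau$ such that the last term in (18) is at most $\hat V/2$ for $k\le t$. For large $t$ this $\rho$ lies in $[2^{-s},2^s]$, because $\tau\le C\sqrt{s+1}$. Summing (17) gives, for $s\le k\le t$,

$$
V_k(y)+2\sum_{r=s}^{k-1}\alpha_r\big(\Gamma(\bar\mu^r)-c\big)\le V_s(y)+CS\,E(S)+\hat V/2 .
$$

Dropping the sum and maximizing over $k$ shows that $\hat V/2\le V_s(y)+CS\,E(S)$. Taking $k=t$ then gives

$$
\sum_{r=s}^{t-1}\alpha_r\big(\Gamma(\bar\mu^r)-c\big)\le V_s(y)+CS\,E(S).\tag{21}
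$$

Use (A) with $S=S_0$. Here $V_s(y)\le C$, so (20) and (21) give

$$\gamma(S_0)\le C/S_0+CE(S_0)\le CL^2/\tau.$$

Now use (B). Here $V_s(y)\le C/\tau^2\le CS\,E(S)$. If $s\in I(S/2)$, then $\gamma(S/2)=\gamma(S)$. Otherwise, the sum in (21) includes all indices in (20). Either way,

$$\gamma(S/2)\le\gamma(S)+CE(S).$$

Starting from $S_0$, halve $S$ until $S<4c_0/\tau$. This takes $O(L)$ steps, and the terms $E(S)$ add up to at most $CL^2/\tau+2L^4S_0/\tau^2\le CL^2/\tau$. Hence the final window contains an index $r$ with $\Gamma(\bar\mu^r)\le CL^2/\tau$. By Step 1, $\|\bar\mu^t-\bar\mu^r\|\le CS\le C/\tau$. Since $\Gamma$ is $C$-Lipschitz on the ball, (15) follows. ∎

*Proof of Theorem 4.2:* Fix a sample path on which Lemma 4.5 holds. Below, $\mathbb E$ refers only to a fresh pair $(\mathrm w,\mathrm u)$. Let

$$\psi_{t,w}(x)=\sum_i\ell_i^t(x_i;v_i^t,w),$$

and let $\hat x^t(w,u)$ minimize $\psi_{t,w}(x)+\delta_tu^\top x$. Let $\bar\omega_t\ge0$ be the mean amount by which $y^t(\mathrm w,\mathrm u)$ is suboptimal for this problem. Replacing each $v_i^t$ by $\bar\mu^t$ and using (14), we get

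$$
\bar\omega_t\le D_t(\lambda_t)+G(\nu_t)^\top(\bar\mu^t-\lambda_t)-D_t(\bar\mu^t)+C/\tau_t .
$$

By (11) and $\bar\mu^t\ge0$,

$$
G(\nu_t)^\top(\bar\mu^t-\lambda_t)\le N\varepsilon_t\lambda_t^\top(\bar\mu^t-\lambda_t)
=\frac{N\varepsilon_t}2\big(\|\bar\mu^t\|^2-\|\lambda_t\|^2-\|\bar\mu^t-\lambda_t\|^2\big).
$$

Together with (15), this gives, for large $t$,

$$
\bar\omega_t+\frac{N\varepsilon_t}{2}\|\bar\mu^t-\lambda_t\|^2\le Q_t(\lambda_t)-Q_t(\bar\mu^t)+\frac C{\tau_t}\le\frac{CL_t^2}{\tau_t}.
$$

By (4), we conclude that $\|\bar\mu^t-\lambda_t\|\le C/L_t$ and $\bar\omega_t\le C\delta_t/L_t$.

The first bound, Lemma 4.4 and (14) give $\mu_i^t\to\mu^\star$. Also, (10) and (15) give

$$q^\star\ge q(\bar\mu^t)\ge Q_t(\mu^\star)-C\varepsilon_t\ge q^\star-C\varepsilon_t.$$

With (14), this proves (9c).

Next, apply Lemma 4.3(i) to $\psi_{t,w}$ with $h=\delta_t/\sqrt{L_t}$ and integrate over $w$. The bound on $\bar\omega_t$ yields $\mathbb E\|\hat x^t-y^t\|_1\le C/\sqrt{L_t}$. By Lemma 4.4,

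$$
\mathbb E\|\hat x^t(\mathrm w,\mathrm u)-\chi^\star(\mathrm w)\|_1\to0.\tag{22}
$$

The point $\chi^t(w)$ minimizes $\psi_{t,w}$. Lemma 4.3(ii) with $c=\chi^\star(w)$ therefore turns (22) into (9a).

Finally, $\chi^t\to\chi^\star$ in $P$-measure, the functions $f$ and $g$ are continuous in $x$, and their values along $\chi^t$ are uniformly bounded. Bounded convergence gives (9b). ∎

### C. Ergodic Primal Optimality and Feasibility

We now consider the actions $x^t$ taken while learning. The next result extends the feasibility statement of [1, Thm. 4.3] to the cost and to the actions themselves.

*Theorem 4.6:* In the setting of Theorem 4.2, almost surely,

$$
\frac1T\sum_{t<T}\|x^t-\chi^\star(w^t)\|\to0,\qquad
\frac1T\sum_{t<T}f(x^t;w^t)\to f^\star,\qquad
\frac1T\sum_{t<T}g(x^t;w^t)\to G(\chi^\star).
$$

If $\alpha_t=K/\sqrt{t+1}$, the positive part of the last average is $O(\ln^4T/\sqrt T)$ almost surely. If, in addition, $\sum_im_i(\mathrm w)$ has finite variance, the average cost converges to $f^\star$ at the same rate. □

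*Proof:* The subtracted terms $\sum_im_i(w^t)$ obey the strong law of large numbers and, under finite variance, the law of the iterated logarithm. It thus suffices to treat the normalized cost $f^t=f(x^t;w^t)$.

Put $z^t=\sum_i{v_i^t}^\top g_i(x_i^t;w^t)$. The quantities $f^t$, $g^t$, $z^t$ and $\|x^t-\chi^\star(w^t)\|$ are bounded on the $\mathcal F_t$-measurable event $\max_i\|v_i^t\|\le C$, which occurs for all large $t$. Multiply them by the indicator of this event and apply Azuma's inequality and the Borel–Cantelli lemma. This shows that each partial sum differs from the sum of its conditional means by $O(\sqrt{T\ln T})$. The three limits now follow from (22) and bounded convergence.

For the rates, note that $\sum_{t<T}\varepsilon_t=O(\sqrt T\ln^4T)$. As in [1], summing (6c) over the agents gives

$$g^t\le N(\bar\mu^{t+1}-\bar\mu^t)/\alpha_t+N\varepsilon_t\bar\mu^t.$$

Since $\alpha_t$ is nonincreasing and $\bar\mu^t\ge0$ is bounded, we have, componentwise,

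$$
\sum_{t<T}g^t\le\frac{N\bar\mu^T}{\alpha_{T-1}}+N\sum_{t<T}\varepsilon_t\bar\mu^t=O(\sqrt T\ln^4T).\tag{23}
$$

By (8), $\mathbb E[f^t+{\mu^\star}^\top g^t|\mathcal F_t]\ge f^\star$. Combined with (23), this gives the lower bound on the cost.

For the upper bound, (10) and (14) give $\mathbb E[f^t+z^t|\mathcal F_t]\le f^\star+C\varepsilon_t$. Moreover, (6c) implies $V_{t+1}(0)\le V_t(0)+2\alpha_tz^t+C\alpha_t^2$. Summation by parts yields

$$-\sum_{t<T}z^t\le\frac{\sup_tV_t(0)}{2\alpha_{T-1}}+C\sum_{t<T}\alpha_t=O(\sqrt T),$$

which completes the proof. ∎

The exponent $\frac12$ cannot be improved for cost and constraints together. Take $X=[0,2]$, $f=x$, $g=w-x$ and $\mathrm w$ uniform on $[0,1]$. For any actions, the error of the average cost plus the average constraint equals $\frac1T\sum_{t<T}w^t-\frac12$.

## V. Limiting Examples

We show that two features of Theorem 4.2 are unavoidable: some hypothesis such as Assumption 4.2 is needed, and (9a) has no uniform rate. Both results apply to centralized methods, so we take $N=1$ and denote the coordinates of $x$ by $z_1,z_2,\dots$

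A *learning rule* is a sequence of measurable maps that produce $\chi^t(w)\in X$ from $w$, the samples $w^0,\dots,w^{t-1}$ and an independent random seed. It may depend on $f$, $g$ and $X$, but not on $P$. For $\theta\in[0,1]$, let

$$U_\theta=(1-\theta)\,\mathrm{Unif}[-\tfrac12,\tfrac12]+\theta\,\mathrm{Unif}[\tfrac12,\tfrac32].$$

This law has mean $\theta$, and the total variation distance between $U_\theta$ and $U_{\theta'}$ is $|\theta-\theta'|$.

*Proposition 5.1:* There are fixed $f,g,X$, with $p=2$, and laws $P_\theta$, $\theta\in[0,1]$, with the following properties. Each instance satisfies Assumptions 3.1 and 4.1 and has an optimal policy. However, for every learning rule there is a $\theta$ for which $\chi^t$ does not converge almost surely in $L^1(P_\theta)$ to an optimal policy, even if the limit is allowed to be random. □

*Proof:* Let $P_\theta=U_\theta\otimes U_\theta$. Choose distinct points $r_k\in[0,1]$, $k\ge1$, such that those with odd index and those with even index are both dense. Set

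$$
X=\big([0,1]\times\{0,1\}\times\{0\}\big)\cup\{(r_k,\ k\bmod2,\ -1/k):k\ge1\},
$$

$$
f=z_3,\qquad g=(w_1-z_1,\ z_1^2-w_1w_2).
$$

The set $X$ is compact. The constraints read $\mathbb E[z_1]\ge\theta$ and $\mathbb E[z_1^2]\le\theta^2$, which hold exactly when $z_1=\theta$ almost surely. For $\theta=r_k$, the unique optimal policy is thus the constant $(r_k,k\bmod2,-1/k)$. For every other $\theta$, all feasible policies are optimal.

Given a rule, let $h_t(\theta)$ be the mean of the coordinate $z_2$ of $\chi^t(\mathrm w)$, taken over the samples, the seed and $\mathrm w$. The total variation bound shows that $h_t$ is $2(t+1)$-Lipschitz. If the rule converged as described for every $\theta$, then $h_t$ would converge pointwise to a function $h$ with $h(r_k)=k\bmod2$. Such a function is nowhere continuous. This contradicts Baire's theorem that a pointwise limit of continuous functions on $[0,1]$ has a point of continuity. ∎

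*Proposition 5.2:* There are fixed $f,g,X$, with $p=1$, and a family of laws satisfying Assumptions 3.1 and 4.1 and Slater's condition with margin $1$, with the following property. For every learning rule and every $t$, the supremum over the family of the expected $L^1$ distance from $\chi^t$ to the set of optimal policies is at least $\frac12$. □

*Proof:* Let $X=[0,1]^2$, $f=-w_1z_1+2z_2$ and $g=w_1z_1-z_2-w_2$. Consider the laws $\mathrm{Unif}[0,\beta]\otimes U_\theta$ with $\beta\in(0,1]$ and $\theta\in\{0,\beta\}$. The constant policy $(0,1)$ has $G\le-1$.

If $\theta=\beta$, the unconstrained minimizer $(1,0)$ is feasible, so optimality forces $z_1=1$ almost surely. If $\theta=0$, feasibility implies $F\ge\mathbb E[\mathrm w_1z_1]$, and the zero policy is feasible, so optimality forces $z_1=0$ almost surely.

For fixed $\beta$, the means of the coordinate $z_1$ of $\chi^t(\mathrm w)$ under the two laws differ by at most $(t+1)\beta$. The two expected errors therefore add up to at least $1-(t+1)\beta$. Let $\beta\to0$. ∎

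## VI. Conclusions

We showed that vanishing linear perturbations and dual damping allow the distributed stochastic dual subgradient method to learn a deterministic optimal policy. For compact action sets, continuous data with bounded constraints, an atomless distribution and a solvable dual problem, both the policies and the multipliers converge almost surely, without convexity or uniqueness assumptions. Two examples show that dual solvability cannot simply be removed and that the policy error has no distribution-free rate.

## References

[1] A. Camisa, I. Notarnicola, and G. Notarstefano, "Distributed stochastic dual subgradient for constraint-coupled optimization," *IEEE Control Systems Letters*, vol. 6, 2022.

[2] A. Ribeiro, "Ergodic stochastic optimization algorithms for wireless communication and networking," *IEEE Trans. on Signal Processing*, vol. 58, no. 12, pp. 6369–6386, 2010.

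[3] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. on Optimization*, vol. 19, no. 4, pp. 1757–1780, 2009.

[4] B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, and F. Bach, "Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints," arXiv:2602.06637, 2026.

[5] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[6] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach, "A reductions approach to fair classification," in *Int. Conf. on Machine Learning*, 2018.

[7] A. Cotter, M. Gupta, and H. Narasimhan, "On making stochastic classifiers deterministic," in *Advances in Neural Information Processing Systems*, 2019.

[8] J. Elenter, L. F. O. Chamon, and A. Ribeiro, "Near-optimal solutions of constrained learning problems," in *Int. Conf. on Learning Representations*, 2024.

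[9] H. Rahimi, S. Pougkakiotis, and D. Kalogerias, "Constrained learning with universally learnable concept classes," arXiv:2608.08414, 2026.

[10] D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro, "Last-iterate convergent policy gradient primal-dual methods for constrained MDPs," in *Advances in Neural Information Processing Systems*, 2023.

[11] M. Lu, M. Q. Lin, M. Chen, and S. Vaswani, "Last-iterate convergence for constrained MDPs: From dual descent to primal-dual," arXiv:2610.39524, 2026.

[12] R. Mañé, "Generic properties and problems of minimizing measures of Lagrangian systems," *Nonlinearity*, vol. 9, no. 2, pp. 273–310, 1996.

[13] J. Lindenstrauss, "A short proof of Liapounoff's convexity theorem," *J. of Mathematics and Mechanics*, vol. 15, no. 6, pp. 971–972, 1966.

[14] H. Attouch, "Viscosity solutions of minimization problems," *SIAM J. on Optimization*, vol. 6, no. 3, pp. 769–806, 1996.

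[15] J. Koshal, A. Nedić, and U. V. Shanbhag, "Regularized iterative stochastic approximation methods for stochastic variational inequality problems," *IEEE Trans. on Automatic Control*, vol. 58, no. 3, pp. 594–609, 2013.

[16] A. S. Suggala and P. Netrapalli, "Online non-convex learning: Following the perturbed leader is optimal," in *Algorithmic Learning Theory*, 2020.

[17] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Int. Conf. on Machine Learning*, 2013.

[18] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," in *Conf. on Learning Theory*, 2019.

[19] C. Castaing, P. Raynaud de Fitte, and M. Valadier, *Young Measures on Topological Spaces*. Kluwer, 2004.
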